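# Top-k without Confidence Intervals: Certification from an Uncalibrated Weak Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-oracle top-$k$ certification uses a cheap weak oracle to save calls to an exact strong oracle. Existing guarantees need valid confidence intervals from the weak oracle, which heuristics and learned surrogates rarely supply. We show that the weak *ranking* suffices. We assume only a monotonicity condition that leaves the bias, scale and noise level unknown. Our algorithm CLIMB certifies the exact top-$k$ set by counting records among strong values. It is nearly instance-optimal when values are independent given the scores and ordered by hazard rate. For error $\delta=n^{-o(1)}$, its cost is within a factor $O(\log^4 n)$ of every algorithm that is correct on monotone instances at a suitable error level $\delta'=n^{-o(1)}$, including algorithms designed for the instance. For Gaussian values and scores with unknown correlation $r$, and $k=n^{o(1)}$, it makes $n^{1-r^2+o(1)}$ strong calls. This exponent is optimal even when the joint law is known.

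## 1 Introduction

Document review, data valuation and drug screening all look for the few best items in a pool that is too large to evaluate exactly. Oettershagen (2026) models this with two oracles. A weak oracle yields jointly valid confidence intervals, and a strong oracle resolves the items whose intervals reach the top-$k$ boundary. The cost is then controlled by the number of near-ties.

Those intervals require unbiased weak estimates whose noise can be bounded. Many of the motivating applications lack this. A classifier's score is not on the scale of an expert's judgment, and a surrogate repeats its mistake when asked again. In such cases we have:

- a *strong oracle*, which returns the exact value of one item at high cost;
- a *weak ranking*, which tends to put better items first but is of unknown quality.

One can evaluate items from the top of the ranking downward, but nothing indicates when it is safe to stop. Our question is therefore:

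> *Can the exact top-$k$ set be certified from a ranking of unknown quality, and how many strong calls does each instance require?*

We assume that the ranking is *monotone*: when items are removed in increasing order of true value, a lower-ranked item is always at least as likely to go next as a higher-ranked one. A perfect ranking and a uniformly random ranking both qualify, so all evidence of quality must come from strong calls. The evidence we use is a chain of items whose values increase toward the top of the list. If a long chain stays below the current threshold, an item ranked after the whole chain is unlikely to exceed that threshold.

**Our contributions.**

1. We give a certificate that uses only comparisons (Lemma 2). A one-pass algorithm, SCAN, turns it into a near-tie bound without confidence intervals (Theorem 1).

2. We introduce the *hidden mass* of an instance and prove a lower bound in terms of it. The bound holds on every product instance, as defined in Section 3, even against algorithms designed for that instance (Theorem 2).

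3. Our main result is that one algorithm, CLIMB, is correct on all monotone instances and nearly attains this bound on every product instance (Theorem 5). It loses a polylogarithmic factor in cost and, for $\delta=n^{-o(1)}$, a subpolynomial factor in confidence.

4. We compute optimal exponents in two models (Theorems 6 and 7). For Gaussian scores with correlation $0.9$, CLIMB makes $n^{0.19+o(1)}$ calls. The interval method ACE of Oettershagen (2026) needs more than $n^{0.78}$, even when it is given the noise law.

## 2 Related Work

The closest work is Oettershagen (2026), from which we take the two-oracle problem and its objective. Certification from guaranteed intervals goes back to Kahan (1991). Sui and Tang (2026) let an arbitrary predictor choose the queries, but still stop by comparing guaranteed intervals. Our stopping rule has no such intervals available.

Instance optimality was introduced by Fagin et al. (2003). For bandits, nearly tight instance-wise bounds are known for top-$k$ identification (Chen et al., 2017) and tight ones for the best arm (Aronow et al., 2026). We use their type of benchmark: a competitor may be designed for one instance but must be correct on all. Those results assume unbiased samples with a known noise bound. Multi-fidelity identification allows bias of known size (Poiani et al., 2022).

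In document screening, Callaghan and Müller-Hansen (2020) test a recall target by treating the ranking as no worse than random, and Lewis et al. (2021) certify recall from a random sample. Zhang et al. (2026) give an optimal rank-only inspection policy under an ordering condition close to ours. They have binary labels and a fixed budget, and they maximize the number of positives selected. To our knowledge, no earlier work gives instance-wise bounds for exact top-$k$ certification from an uncalibrated ranking.

Several of our tools are classical. The swap in Lemma 1 is the arrangement argument of Hollander et al. (1977). Distribution-free record counts go back to Rényi (1962). Measuring hazard by counting deaths in a predictable set is the idea behind the Nelson–Aalen estimator (Aalen, 1978).

## 3 Problem Setting

There are $n\ge16$ items with distinct real values, and $1\le k<n$. The weak oracle gives each item a score. Sort the items by decreasing score, breaking ties uniformly at random, and let $v_t$ be the value at *position* $t$. A strong call reveals one $v_t$. We condition on the sorted scores, and call the resulting law of $(v_1,\dots,v_n)$ an *instance*.

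**Monotone instances.** Position $t$ is *alive* at level $u$ if $v_t>u$, and *dead* otherwise. As the level rises, positions die in some order $\pi_1,\dots,\pi_n$. The instance is *monotone* if, for every $j$ and all $s<t$ outside $\{\pi_1,\dots,\pi_{j-1}\}$,
$$
\mathbb P(\pi_j=s\mid\pi_1,\dots,\pi_{j-1})\le\mathbb P(\pi_j=t\mid\pi_1,\dots,\pi_{j-1}).
$$
An algorithm $A$ is *$(\delta,k)$-PAC* if it returns the top-$k$ set with probability at least $1-\delta$ on every monotone instance. It may be adaptive and randomized, and it may return unqueried positions. We write $Q_A$ for its number of strong calls.

**Product instances.** In a *product instance*, the $v_t$ are independent with densities on $[0,1]$, and their hazard rates satisfy
$$
\lambda_1(u)\le\dots\le\lambda_n(u).
$$
Here $\Lambda_t(u)=-\ln\mathbb P(v_t>u)=\int_0^u\lambda_t$, and $\lambda_t=\infty$ wherever $\Lambda_t=\infty$. The interval $[0,1]$ is only a normalization, since increasing transformations of the values do not affect the problem.

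Score densities $f_v$ have *monotone likelihood ratio* (MLR) if $f_v(x)f_{v'}(x')\ge f_v(x')f_{v'}(x)$ whenever $v>v'$ and $x>x'$. This covers every score $\varphi_1(\varphi_2(v)+Z)$ with increasing $\varphi_1,\varphi_2$ and log-concave noise $Z$. It also covers averages of a fixed number of Bernoulli or equal-variance Gaussian pulls.

Items drawn i.i.d. from any atomless value distribution, with MLR scores, form a product instance. Indeed, given the scores, the values are independent and ordered by likelihood ratio, which implies hazard-rate order (Shaked and Shanthikumar, 2007, Theorem 1.C.1).

**Lemma 1.** *An instance is monotone in each of the following cases.*

*(a) The item values are fixed, and the scores are independent with MLR densities.*

*(b) As $u$ rises, each alive position dies at a rate determined by $u$ and the alive set, and these rates are nondecreasing along the alive positions. This includes product instances.*

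*Proof.* (a) Given sorted scores $X_1\ge\dots\ge X_n$, an assignment of values to positions has probability proportional to $\prod_t f_{v_t}(X_t)$. Fix the positions of the $j-1$ smallest values, and two free positions $s<t$. Swapping $s$ and $t$ maps assignments with $\pi_j=s$ bijectively to assignments with $\pi_j=t$. The swap moves the larger value to the larger score, so by MLR it does not decrease the probability.

(b) Condition on the history up to the $(j-1)$-th death, at level $u$, and let $h_s(x)$ be the rates for the current alive set. The next death is at $t$ with probability
$$
\int_{x>u}h_t(x)\exp\Big(-\int_u^x\sum_s h_s\Big)\,dx,
$$
which is nondecreasing in $t$. Now average over the death levels. ∎

**The record certificate.** Fix a cut $c$ and a set $R\subseteq\{1,\dots,c\}$. A *climb* starts at $u_0=\max_{s\in R}v_s$, or at $-\infty$ if $R$ is empty. In step $j$ it either halts or picks a *witness* $s_j\le c$ that is alive at $u_{j-1}$, and sets $u_j=v_{s_j}$. The choice may depend only on which positions are alive at $u_{j-1}$.

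**Lemma 2.** *Let $I$ be a fixed set of $m$ positions after $c$. On a monotone instance, for all $N\ge1$ and $\alpha\in(0,1]$,*
$$
\mathbb P\Big(\text{the climb completes $N$ steps and }\max_{t\in I}v_t>u_N\Big)\le\Big(\frac m{|R|+1}\Big)^{\alpha}(1+\alpha)^{-N}.
$$

*Proof.* Reveal $\pi_1,\pi_2,\dots$ in turn. Before the $j$-th death, let $R_j$ be the alive part of $R$ if that is nonempty. Otherwise let $R_j$ consist of the current witness, or be empty if the climb has halted. Then $R_j$ is determined by $\pi_1,\dots,\pi_{j-1}$. Let $Z_j$ count the alive positions of $I$ after $j$ deaths, and put
$$
M_j=Z_j^\alpha\prod_{i\le j:\ \pi_i\in R_i}\Big(1+\frac{\alpha}{|R_i|}\Big).
$$
Suppose $Z=Z_{j-1}\ge1$. Let $p$ be the smallest conditional probability of dying next among the alive positions of $I$.

- A death in $R_j$ has probability at most $|R_j|p$, by monotonicity. It multiplies $M$ by $1+\alpha/|R_j|$.
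- A death in $I$ has probability at least $Zp$. It multiplies $M$ by $(1-1/Z)^\alpha\le1-\alpha/Z$.

The expected multiplier is at most $1+\alpha p-\alpha p=1$. Hence $M$ is a nonnegative supermartingale with $M_0=m^\alpha$.

The deaths in $R$ contribute $\prod_{i=1}^{|R|}(1+\alpha/i)\ge\prod_{i=1}^{|R|}(1+1/i)^\alpha=(|R|+1)^\alpha$. On the event in the lemma, $M$ therefore reaches $(|R|+1)^\alpha(1+\alpha)^N$ when the $N$-th witness dies. Ville's inequality, $\mathbb P(\max_jM_j\ge x)\le M_0/x$, finishes the proof. ∎

**The hidden mass.** Fix a product instance and $\eta\in(0,1)$. The *clocks* $E_t=\Lambda_t(v_t)$ are independent standard exponentials. Let $q_t$ be the first level at which $\Lambda_t$ equals $\ln(1/\eta)$, so that $1>q_1\ge\dots\ge q_n$.

- Position $t$ is *marked* if $v_t>q_t$. Marks are independent and have probability $\eta$.
- Position $t$ is *active* at level $u$ if $\min(v_t,q_t)>u$. Let $a(u)$ be the last active position.
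- Let $y_\eta$ be the $k$-th largest unmarked value.

The position $a(u)$ exists for $u<y_\eta$ and is nonincreasing in $u$. It satisfies $a(u)<t$ whenever $u\ge q_t$. The *hidden mass* is
$$
\Psi(\eta)=\sum_{t\text{ marked}}\psi_t,\qquad
\psi_t=\exp\Big(-\int_{q_t}^{y_\eta}\lambda_{a(u)}(u)\,du\Big).
$$
We set $\psi_t=1$ if $q_t\ge y_\eta$, and $\Psi(\eta)=\infty$ if fewer than $k$ positions are unmarked.

To interpret this, note that an algorithm with far fewer than $1/\eta$ calls is unlikely to see a marked position. An adversary can thus raise the marked values unnoticed, provided they still die as fast as the last active position. Then $\Psi(\eta)$ is the expected number that pass the threshold.

Let $\mathcal G$ be the $\sigma$-field generated by the marks and the unmarked values. It determines $a(\cdot)$, $y_\eta$ and $\Psi(\eta)$. Given $\mathcal G$, the excesses $E_t-\ln(1/\eta)$ of the marked positions are independent standard exponentials.

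## 4 A Simple One-Pass Approach

SCAN reads the list from the top. After $T$ calls, a position $t\le T$ is a *record* if $v_t$ exceeds all of $v_{t+1},\dots,v_T$.

> **Algorithm 1: SCAN.** *Input:* the weak ranking, $k$, $\delta$.
>
> 1. Set $N=\lceil\log_2(n^2/\delta)\rceil$ and query positions $1,2,\dots$ in order.
> 2. After $T\ge k$ calls, let $y$ be the $k$-th largest value seen. Stop if $T=n$ or if at least $N$ records have value below $y$.
> 3. Return the $k$ best queried positions.

**Theorem 1.** *SCAN is $(\delta,k)$-PAC. If every item's position is within $w$ of its true rank, it makes at most $k+w+(2w+1)N$ strong calls.*

*Proof.* Fix $T$. The climb with $R=\emptyset$ that always picks the last alive position up to $T$ lists the records in increasing order of value. If SCAN errs at time $T$, some later position has value above $y>u_N$. By Lemma 2 with $\alpha=1$, this has probability at most $n2^{-N}\le\delta/n$. Summing over $T$ proves correctness.

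For the cost, $t'>t+2w$ implies $v_{t'}<v_t$. So the maximum of $v_t,\dots,v_T$ is attained in $[t,t+2w]$, and every $2w+1$ consecutive queried positions contain a record. The top-$k$ set lies in the first $k+w$ positions. The next $(2w+1)N$ positions therefore supply $N$ records below $y$. ∎

Let $\bar m(\varepsilon)=\max_\theta|\{t:|v_t-\theta|\le\varepsilon\}|$ be the largest near-tie mass over all thresholds. If the scores happen to be within $\varepsilon$ of the values, only items within $2\varepsilon$ of each other can be misordered, so $w\le\bar m(2\varepsilon)$. SCAN then makes $k+O(\bar m(2\varepsilon)\log(n/\delta))$ calls without knowing $\varepsilon$.

### 4.1 Lower Bounds on Strong Oracle Calls

**Theorem 2.** *Let $A$ be $(\delta,k)$-PAC. On every product instance:*

*(a) For all $B\ge0$, $\eta\in(0,1)$ and $p\in(0,1]$,*
$$
\mathbb P\big(Q_A\le B,\ \Psi(\eta)\ge p\big)\le(B+k)\eta+2\delta/p .
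$$

*(b) $\mathbb P(Q_A\le k/2)\le10\delta$.*

*Proof.* (a) We build a second instance $\tilde v$ from the same clocks. Put $g(u)=\lambda_{a(u)}(u)$ while an active position exists, and $g(u)=1/(1-u)$ afterwards. For unmarked $t$, set $\tilde v_t=v_t$. For marked $t$, let $\tilde v_t$ be the first level satisfying
$$
\int_{q_t}^{\tilde v_t}g(u)\,du=E_t-\ln(1/\eta).
$$

In this instance, position $t$ has rate $\lambda_t$ below $q_t$ and rate $g$ from $q_t$ on. It dies when its accumulated rate reaches $E_t$. The active positions at level $u$ are exactly those with $\tilde v_t>u$ and $q_t>u$, so all rates are determined by $u$ and the alive set.

The active positions precede all other alive positions and have nondecreasing rates. The other alive positions share one rate, which equals the largest active rate when there is one. By Lemma 1(b), $\tilde v$ is monotone.

Say that $A$ *touches* a position if it queries or returns it. On $v$, each newly touched position is marked with conditional probability $\eta$. Let $K$ be the event that $Q_A\le B$ and $A$ touches no marked position. Then
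$$
\mathbb P(\{Q_A\le B\}\setminus K)\le(B+k)\eta .
$$
The event $K$ is determined by $\mathcal G$ and the random seed of $A$. On $K$, the runs on $v$ and $\tilde v$ coincide and return $k$ unmarked positions. This output is wrong for $\tilde v$ if some marked $t$ has $\tilde v_t>y_\eta$.

Given $\mathcal G$ and the seed, the events $\{\tilde v_t>y_\eta\}$ for marked $t$ are independent with probabilities $\psi_t$. If $\Psi(\eta)\ge p$, one of them occurs with probability at least $1-e^{-p}\ge p/2$. Correctness on $\tilde v$ gives $\delta\ge(p/2)\,\mathbb P(K,\ \Psi(\eta)\ge p)$, which proves (a).

(b) Replace each value independently, with probability $\theta=1/(k+1)$, by a uniform value in $[-1,0]$. The new hazard rates agree with each other below $0$ and are unchanged above it, so the new instance is monotone.

Consider a run on the original instance with at most $k/2$ calls, and choose a position $z$ outside its output. Suppose that neither $z$ nor any queried position is replaced, while some unqueried output position is. Then the run is unchanged and its output is wrong. This has conditional probability at least
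$$
(1-\theta)^{k/2+1}\big(1-(1-\theta)^{k/2}\big)\ge\tfrac1{10},
$$
because $1-\theta\ge1/2$ and $(1-\theta)^k\in(1/e,1/2]$. ∎

## 5 Adaptive Certification by Climbing

SCAN ignores evidence that lies deep in the list. CLIMB collects it by binary search over blocks of $W$ positions. It runs a separate test for each range $(2^iW,2^{i+1}W]$, and requires longer climbs for larger ranges. Set
$$
\ell=\ln\frac{(\log_2n)^2}{\delta},\qquad \kappa=\ell+\sqrt{\ell\ln n},\qquad D_i=i\ln2,\qquad N_i=\big\lceil D_i+2\sqrt{D_i\ell}+2\ell\big\rceil .
$$
Block $b$ consists of positions $(b-1)W+1,\dots,bW$. Inspecting a block means querying all of it. No position is queried twice.

> **Algorithm 2: CLIMB.** *Input:* the weak ranking, $k$, $\delta$.
>
> For $W=k,2k,4k,\dots$, while $2W<n$:
>
> 1. **Threshold.** Inspect block 1, and let $y$ be its $k$-th largest value.
> 2. **Tests.** For each $i\ge1$ with $2^iW<n$, inspect block $2^i$ and let $u$ be its largest value. Repeat the following $N_i$ times, stopping as soon as $u\ge y$:
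>    - By binary search between blocks $1$ and $2^i$, find $b$ such that block $b$ has a value above $u$ and block $b+1$ has none.
>    - Take the last position of block $b$ with value above $u$, and replace $u$ by that value.
>
>    Test $i$ *passes* if it ends with $u<y$.
> 3. **Output.** If all tests pass, return the $k$ best positions of block 1.
>
> If no round returns, query all positions and return the $k$ best.

The binary search is well defined. While $u<y$, block 1 has a value above $u$ and block $2^i$ has none. Bisection preserves this property of the two endpoints. We write $Q$ for the number of strong calls of CLIMB, and $C$ for absolute constants.

**Theorem 3.** *CLIMB is $(\delta,k)$-PAC. Its rounds with block size at most $W$ make $O(W\log^2n\,\log(n/\delta))$ strong calls in total.*

*Proof.* The witness in test $i$ depends only on which positions are alive at level $u$. Extend this rule past $y$, halting only when block 1 is dead. This defines a climb with cut $2^iW$ and with $R$ equal to block $2^i$, and the test follows an initial part of it.

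Apply Lemma 2 with $I$ the positions in $(2^iW,2^{i+1}W]$ and $\alpha=\min\{1,\sqrt{\ell/D_i}\}$. In both cases of the minimum, $N_i\ge(1+\alpha)(D_i+\ell/\alpha)$. Since $\ln(1+\alpha)\ge\alpha/(1+\alpha)$, the probability that the test passes while $I$ contains a value above $y$ is at most
$$
e^{\alpha D_i}(1+\alpha)^{-N_i}\le e^{-\ell}.
$$
There are at most $(\log_2n)^2$ tests over all rounds. So with probability at least $1-\delta$, none of them passes wrongly.

In that case, a round whose tests all pass has no value above $y$ after position $2W$. Test 1 also shows that block 2 lies below $y$. The output is therefore correct.

Test $i$ inspects at most $1+iN_i$ blocks, and $N_i=O(\log(n/\delta))$. Summing over the tests and the doubling block sizes gives the cost bound. ∎

The next theorem links the algorithm to the lower bound. A failed test means that a short climb reached the threshold. We show that the raised values in the proof of Theorem 2 then have a substantial chance of reaching it too.

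**Theorem 4.** *On every product instance and for every $0<\eta<1/k$,*
$$
\mathbb P\Big(Q>\frac C\eta\log^2n\,\log^2\frac n\delta,\ \ \Psi(\eta)<e^{-10\kappa}\Big)\le\frac{3\delta}{\log_2n}.
$$

*Proof.* Let $W$ be the smallest of $k,2k,4k,\dots$ with $\eta W\ge\ln n+\ell$. Since $e^{\ell/2}\ge\max\{4,\ln n,\ell\}$,
$$
\eta W\le2(\ln n+\ell)\le e^\ell .
$$
If $2W\ge n$, then $Q\le2W$ and there is nothing to prove. Otherwise, by Theorem 3, it suffices to show that round $W$ returns.

*Good events.* For the extended climb of test $i$, put
$$
\xi_j=\int_{u_{j-1}}^{u_j}\lambda_{s_j}=E_{s_j}-\Lambda_{s_j}(u_{j-1}).
$$
Given all deaths and their levels up to $u_{j-1}$, the residual clocks of the alive positions are independent standard exponentials. The same information determines $s_j$ and $\xi_1,\dots,\xi_{j-1}$. Hence the $\xi_j$ are independent standard exponentials, where we pad with fresh ones if the climb halts.

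A sum of $N$ such variables exceeds $N+\sqrt{2N\ell}+\ell$ with probability at most $e^{-\ell}$ (Boucheron et al., 2013, Section 2.4). From $D_i\le\ln n$ we get $N_i\le D_i+3\kappa$ and $\sqrt{2N_i\ell}\le3\kappa$. Consider four events.

- **(E1)** Every full block contains a marked position. This fails with probability at most $ne^{-\eta W}\le e^{-\ell}$.
- **(E2)** For every test $i$, all clocks in block $2^i$ are at most $\ln W+\ell$. This fails with probability at most $e^{-\ell}\log_2n$.
- **(E3)** For every test $i$, $\sum_{j\le N_i}\xi_j\le D_i+7\kappa$. This fails with probability at most $e^{-\ell}\log_2n$.
- **(E4)** If $\Psi(\eta)<e^{-10\kappa}$, then all marked values are below $y_\eta$.

For (E4), recall that $\lambda_t(u)\ge\lambda_{a(u)}(u)$ for $u\ge q_t$. So $\mathbb P(v_t>y_\eta\mid\mathcal G)\le\psi_t$ for marked $t$, and (E4) fails with probability at most $e^{-10\kappa}\le e^{-\ell}$.

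The four failure probabilities sum to at most $3\delta/\log_2n$. From now on assume (E1)–(E4) and $\Psi(\eta)<e^{-10\kappa}$.

*The threshold is correct.* Block 1 contains a marked position $t_0$. Every unmarked $t>W$ satisfies
$$
v_t\le q_t\le q_{t_0}<v_{t_0}<y_\eta .
$$
All marked values are also below $y_\eta$. So the top-$k$ set is unmarked and lies in block 1, and $y=y_\eta$.

*No active position follows the witness.* Consider step $j$ of a test, with witness $s_j$ in block $b$. Block $b+1$ is dead at $u_{j-1}$ and contains a marked position $t'$. Thus $q_{t'}<v_{t'}\le u_{j-1}$, and no position from $t'$ onward is active at $u_{j-1}$. The positions strictly between $s_j$ and $t'$ are dead. Therefore
$$
a(u)\le s_j\quad\text{and}\quad\lambda_{a(u)}(u)\le\lambda_{s_j}(u)\qquad\text{for }u_{j-1}\le u<\min(u_j,y).\tag{1}
$$

*A failed test forces large hidden mass.* Suppose test $i$ fails, so that $u_j\ge y$ for some $0\le j\le N_i$. Let $t$ be a marked position in blocks $1,\dots,2^i-1$. We split the integral defining $\psi_t$ at $u_0$.

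By (1) and (E3), the part above $u_0$ is at most $D_i+7\kappa$.

The part below $u_0$ is empty unless $q_t<u_0$. In that case, let $s$ be the position in block $2^i$ with $v_s=u_0$. For $u\ge q_t$ we have $a(u)<t<s$. So by (E2), this part is at most
$$
\Lambda_s(u_0)-\Lambda_s(q_t)\le E_s-\Lambda_t(q_t)\le\ln(\eta W)+\ell\le2\kappa .
$$
Hence $\psi_t\ge2^{-i}e^{-9\kappa}$. By (E1) there are at least $2^i-1$ such positions $t$, so
$$
\Psi(\eta)\ge\tfrac12e^{-9\kappa}\ge e^{-10\kappa}.
$$
This contradicts our assumption. All tests therefore pass, and round $W$ returns. ∎

**Theorem 5 (near instance optimality).** *Let $\delta'=e^{-11\kappa}$. Fix any product instance and any $(\delta',k)$-PAC algorithm $A$, which may be designed for that instance. For all $B>0$ and $\varepsilon\in(0,1)$,*
$$
\mathbb P\Big(Q>\frac{CB}{\varepsilon}\log^2n\,\log^2\frac n\delta\Big)\le\mathbb P(Q_A>B)+\varepsilon+\delta .
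$$
*If $\delta=n^{-o(1)}$, then $\delta'=n^{-o(1)}$.*

*Proof.* If $B\le k/2$, Theorem 2(b) and $10\delta'\le\delta$ make the right side at least 1. Otherwise take $\eta=\varepsilon/(3B)$. Then $\eta<1/k$ and $(B+k)\eta\le\varepsilon$. Theorem 2(a) with $p=e^{-10\kappa}$ gives
$$
\mathbb P\big(\Psi(\eta)\ge e^{-10\kappa}\big)\le\mathbb P(Q_A>B)+\varepsilon+2e^{-\kappa}.
$$
Add the bound of Theorem 4, and use $2e^{-\kappa}+3\delta/\log_2n\le\delta/8+3\delta/4$. Finally, $\ell=o(\ln n)$ implies $\kappa=o(\ln n)$. ∎

In particular, for fixed $\delta$ and large $n$, CLIMB competes within a factor $O(\log^4n)$ with every $(n^{-c},k)$-PAC algorithm, however small the constant $c>0$.

## 6 Discussion

Theorems 2 and 4 identify the complexity of a product instance. Up to their stated losses, it is the smallest $1/\eta\ge k$ at which the hidden mass becomes small. The two theorems use different meanings of "small", which is why the competitor in Theorem 5 has error $\delta'$. We do not prove that comparison at equal error levels. In the models of Section 7, the exponents match at equal error levels.

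Monotonicity cannot be replaced by the requirement that earlier positions have stochastically larger values. Take any product instance, and replace each value with probability $1/n$ by a uniform value in $(1,2]$. The stochastic order is preserved. A run that touches at most $n/2$ positions is unchanged and wrong with probability at least
$$
(1-1/n)^{n/2}\big(1-(1-1/n)^{n/2}\big)>1/5 .
$$
So for small $\delta$ and $k\le n/4$, that requirement forces $\Omega(n)$ calls even when the ranking is perfect.

Our assumption and that of Oettershagen (2026) are incomparable. We allow unknown increasing distortions of the scores. That model allows item-dependent variances, which can violate monotonicity. Intervals can also certify top items without querying them, whereas Theorem 2(b) shows that order $k$ calls are necessary here. For fixed item values with MLR scores, Theorems 1 and 3 apply, but we do not claim instance optimality.

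## 7 Case Studies

We now evaluate the hidden mass in two models. Throughout, $n\to\infty$ and $\delta=n^{-o(1)}$. "With high probability" means with probability tending to one.

**Gaussian scores.** Let the values $V$ be i.i.d. standard normal. The score is any increasing function of $X=rV+\sigma Z$, where $Z$ is an independent standard normal, $r\in(0,1)$ is fixed, and $\sigma^2=1-r^2$. The best item lies near position $n^{\sigma^2}$, a standard calculation for Gaussian concomitants (see David and Galambos, 1974). CLIMB certifies the answer at this cost without knowing the model.

**Theorem 6.** *Let $k=n^{o(1)}$ and fix $\zeta\in(0,\sigma^2)$. With high probability, CLIMB makes at most $n^{\sigma^2+\zeta}$ calls. Any algorithm limited to $n^{\sigma^2-\zeta}$ calls succeeds with probability $o(1)$, even if it knows the joint law.*

*Proof.* Put $L=\sqrt{2\ln n}$. We use the tail estimate $\mathbb P(Z>xL)=n^{-x^2+o(1)}$ for $x\ge0$. It implies that, with high probability,
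$$
X_t=\big(\sqrt{1-\log_nt}+o(1)\big)L\quad\text{uniformly for }t\le n/2 .
$$
Condition on such scores. The $v_t$ are independent $\mathcal N(rX_t,\sigma^2)$ variables. The standard normal hazard at $z$ is at least $z$, so
$$
\lambda_t(u)\ge(u-rX_t)/\sigma^2.\tag{2}
$$

*Upper bound.* Fix $\gamma\in(\sigma^2,1)$ and set
$$
\eta=n^{-\gamma},\qquad x_0=\sqrt{1-\gamma}<r,\qquad\omega(x)=rx+\sigma\sqrt\gamma .
$$
A position $t=n^{1-x^2}\le n/2$ has $q_t=(\omega(x)+o(1))L$. The Cauchy–Schwarz inequality gives $\omega(x_0)<1$. The following three facts hold with high probability.

1. No position before $n^\gamma/\ln n$ is marked, and every dyadic range $[T,2T)$ has at most $\eta T\ln^2n$ marked positions. Both statements follow from Markov's inequality.

2. For fixed $x\in(0,x_0)$ and $T=n^{1-x^2}$, the range $[T,2T)$ contains a marked position. That position is active up to level $(\omega(x)-o(1))L$, so $a(u)\ge T$ up to that level. Applying (2) on an arbitrarily fine finite grid of $x$ gives
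$$
\lambda_{a(u)}(u)\ge(\sqrt\gamma/\sigma-o(1))L\quad\text{for }\omega(0)\le u/L\le\omega(x_0)-o(1).
$$

3. For $T=n^{\sigma^2}$, the range $[T,2T)$ is unmarked and has scores $(r+o(1))L$. Its $k$-th largest value is $(r^2+\sigma^2+o(1))L$. Hence $y_\eta\ge(1-o(1))L$, and by (2),
$$
\lambda_{a(u)}(u)\ge(u/L-r^2-o(1))L/\sigma^2\quad\text{for }u/L\le1-o(1).
$$

Let $c=\sigma^{-2}\int_{\omega(x_0)}^1(z-r^2)_+\,dz$, which is positive. By facts 2 and 3, a marked position $t=n^{1-x^2+o(1)}$ with $x\in[0,x_0]$ has
$$
\psi_t\le n^{-2(r\sqrt\gamma/\sigma)(x_0-x)-2c+o(1)}.
$$
Positions after $n/2$ have smaller $q_t$, so they obey the bound with $x=0$.

By fact 1, this covers all marked positions, and the dyadic range at $x$ contains at most $n^{x_0^2-x^2+o(1)}$ of them. Moreover,
$$
x_0^2-x^2\le2x_0(x_0-x)\le2(r\sqrt\gamma/\sigma)(x_0-x).
$$
Summing over the ranges gives $\Psi(\eta)\le n^{-2c+o(1)}<e^{-10\kappa}$. Theorem 4 yields $Q\le n^{\gamma+o(1)}$ with high probability, and we may choose $\gamma<\sigma^2+\zeta$.

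*Lower bound.* The algorithm touches at most $T=n^{\sigma^2-\zeta}+k$ positions. The values are independent and stochastically decreasing. So the probability of touching a value above $z$ is at most $\sum_{t\le T}\mathbb P(v_t>z)$.

Take $z=(1-\zeta')L$ with $0<\zeta'<1-r$. The dyadic range at $t=n^{1-x^2}$ contributes at most
$$
n^{1-x^2-(1-\zeta'-rx)^2/\sigma^2+o(1)},\qquad\text{where }\sqrt{r^2+\zeta}-o(1)\le x\le1 .
$$
At $\zeta'=0$ the leading exponent equals $-(x-r)^2/\sigma^2$, which is negative and bounded away from zero on this range. The sum is therefore $o(1)$ for a small fixed $\zeta'>0$. The largest value exceeds $z$ with high probability, so the algorithm misses it. ∎

For comparison, give ACE the unbiased estimates $X/r$ and their exact noise law. Its Bonferroni intervals have radius $(\sigma/r+o(1))L$. When they are valid, ACE must query every item outside the top $k$ whose upper endpoint exceeds the $k$-th largest value, which is $(1+o(1))L$. For $r>\sigma$, these are the items with $X>(r-\sigma+o(1))L$, and there are $n^{2r\sigma+o(1)}$ of them. At $r=0.9$ this exponent is about $0.785$, against $0.19$ for CLIMB.

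**Tiered scores.** Suppose the weak oracle sorts the items correctly into $J$ tiers but is uninformative within each tier. Tier $j$ has $n^{\beta_j+o(1)}$ items, where $0<\beta_1<\dots<\beta_J=1$ are fixed. Values are independent and uniform on disjoint intervals, one per tier, with earlier tiers higher. Define
$$
\gamma^\star=\min\Big\{\gamma\ge\beta_1:\ \sum_{i\le j}\min(\beta_i,\gamma)\ge\beta_j\text{ for all }j\Big\}.
$$

**Theorem 7.** *Let $k=1$ and fix $\zeta\in(0,\gamma^\star)$. With high probability, CLIMB makes at most $n^{\gamma^\star+\zeta}$ calls. Every $(\delta,1)$-PAC algorithm makes more than $n^{\gamma^\star-\zeta}$ calls with probability at least $1-2\delta-o(1)$.*

*Proof.* Take $\eta=n^{-\gamma}$ with $\gamma>0$ different from every $\beta_j$. All estimates below hold with high probability. If $\gamma<\beta_1$, tier 1 contains a marked position with $\psi_t=1$, so $\Psi(\eta)\ge1$.

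Now let $\gamma>\beta_1$. Tier $j$ has $n^{\beta_j-\gamma+o(1)}$ marked positions if $\beta_j>\gamma$, and none otherwise. For a marked $t$ in tier $j$, only the intervals of tiers $i<j$ contribute to the integral in $\psi_t$. Tier $i$ contributes
$$
\max_{s\text{ in tier }i}\min\{E_s,\ln(1/\eta)\}=(\min(\beta_i,\gamma)+o(1))\ln n .
$$
Hence
$$
\Psi(\eta)=\sum_{j:\ \beta_j>\gamma}n^{\beta_j-\sum_{i\le j}\min(\beta_i,\gamma)+o(1)}.
$$
The $j$-th exponent is strictly decreasing in $\gamma$ for $\gamma<\beta_j$. If $\gamma>\gamma^\star$, all exponents in the sum are negative, and Theorem 4 gives the upper bound. If $\gamma<\gamma^\star$, one of them is positive, so again $\Psi(\eta)\ge1$. For the lower bound, apply Theorem 2(a) with $p=1$, $B=n^{\gamma^\star-\zeta}$ and $\gamma\in(\gamma^\star-\zeta,\gamma^\star)$. ∎

With two tiers, $\gamma^\star=\max(\beta_1,1-\beta_1)$. An algorithm that could trust the tiers would need only $n^{\beta_1+o(1)}$ calls. So the lack of calibration has a polynomial cost here when $\beta_1<1/2$, although it leaves the Gaussian exponent unchanged.

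## 8 Conclusion and Future Work

The exact top-$k$ set can be certified from a monotone weak ranking, with no confidence intervals and no knowledge of the ranking's quality. On product instances the cost is governed by the hidden mass, and CLIMB nearly attains it on each of them.

Three questions remain open: (i) whether $\delta'$ in Theorem 5 can be raised to $\delta/\mathrm{polylog}\,n$; (ii) whether near instance optimality extends to fixed item values with MLR scores; and (iii) how far the factor $\log^4n$ can be reduced, which matters for pools of moderate size.
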